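# An Exponential Lower Bound for Double-Loop Algorithms on the Bethe and Kikuchi Free Energies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yuille [15] split the Bethe free energy into a convex and a concave part and obtained a double-loop algorithm which, unlike belief propagation (BP), lowers the free energy at every step. Later work found faster algorithms by choosing better splits [7]. In this paper we show how far such improvements can go. We construct pairwise models with $N$ nodes, degree at most four, at most eight states per node, and a fixed finite set of positive potentials. On them BP reaches the global minimum exactly in $O(N)$ iterations from any positive messages. Uniform node beliefs, with the best edge beliefs for them, lie $\Omega(N)$ above this minimum. From that start every double-loop algorithm needs $2^{\Omega(N)}$ outer iterations to lower the free energy by more than one unit, even if it chooses a new split at each step. Next we prove that the separation cannot be larger. For bounded degrees, state spaces and log-potentials, if BP converges from all initial messages in $\tau$ iterations then Yuille's original algorithm converges geometrically on a time scale $2^{O(\tau)}$. Finally, we extend the lower bound to Kikuchi approximations whose basic clusters are balls of a fixed radius, started from the corresponding cluster beliefs.

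## 1 Introduction

The fixed points of belief propagation (BP) [10] are the stationary points of the Bethe free energy [14], but on graphs with loops BP may never reach one. Yuille's double-loop algorithm [15] is a safer alternative. It writes the free energy as a convex plus a concave function, replaces the concave part by its tangent, and minimizes the result in an inner loop. Yuille showed that BP can be viewed as an approximation to this procedure, and he noted that his split was only one of many. Heskes, Albers and Kappen [7] extended the method to general convex upper bounds and found experimentally that tighter bounds are much faster.

This suggests a question. Is there a split which keeps the guarantee of descent and is nearly as fast as BP whenever BP works?

This paper shows that there is not. Our main result (Theorem 6) gives bounded-degree models on which BP works as well as it can: the free energy has a single stationary point, its value there is exactly $-\log Z$, and BP finds it in linearly many iterations. Yet from the uniform start every sequence of convex bounds needs exponentially many steps. Until then the free energy error is proportional to $N$, and a constant fraction of the beliefs remain far from the minimizer. The bound needs no complexity assumption, and the splits may be chosen with full knowledge of the solution. A second construction (Theorem 7) shows that, for any fixed $0<a<1$, letting the free energy rise by order $N^{1-a}$ along the way still leaves $2^{\Omega(N^a)}$ steps.

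We also prove a converse (Theorem 8). On bounded models where BP converges from all initial messages, the original double-loop algorithm is at most exponentially slower than BP. So in this worst-case comparison Yuille's split is already optimal, up to the constant in the exponent.

Section (2) sets up the problem and reduces it to counting the segments of a path. Section (3) introduces a class of models on which BP terminates. Section (4) uses them to prove the lower bounds. Section (5) gives the converse, and Section (6) treats the Kikuchi approximation. Section (7) reviews earlier work, in particular Jarre's lower bound [8] for a polynomial of Nesterov, from which we borrow the idea of a winding valley.

## 2 The Bethe Free Energy, BP, and Descent Paths

### 2.1 The Bethe Free Energy and BP

Consider a graph with $N$ nodes, where node $i$ has $n_i\ge1$ neighbours and a finite set of states. Positive potentials define the distribution $Z^{-1}\prod_{ij}\psi_{ij}(x_i,x_j)\prod_i\psi_i(x_i)$. By *beliefs* $b$ we mean distributions $b_i$ on the nodes and $b_{ij}$ on the edges such that $b_{ij}$ has marginals $b_i,b_j$. They form a polytope, on which the Bethe free energy is

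$$F(b)=\sum_{ij}\sum_{x_i,x_j}b_{ij}\log\frac{b_{ij}}{\psi_{ij}b_ib_j}+\sum_i\sum_{x_i}b_i\log\frac{b_i}{\psi_i}.\tag{1}$$

BP iterates the following map on positive messages, which are defined up to scale:

$$(\mathcal B\mu)_{ij}(x_j)\propto\sum_{x_i}\psi_{ij}(x_i,x_j)\psi_i(x_i)\prod_{k\ne j}\mu_{ki}(x_i).\tag{2}$$

Its node beliefs are $b_i[\mu]\propto\psi_i\prod_k\mu_{ki}$. By a stationary point of $F$ we mean one with positive beliefs. These are exactly the beliefs of the fixed points of $\mathcal B$ [14]. We say that BP *terminates in $\tau$ iterations* if $\mathcal B^\tau\mu$ does not depend on $\mu$. In that case there is exactly one fixed point.

The *uniform start* $b^0$ has uniform node beliefs, and edge beliefs which minimize $F$ given these.

### 2.2 Splits and Paths

One outer iteration of Yuille's algorithm, see equations (33) and (36) of [15], is

$$b^{t+1}=\arg\min_b\Big\{F(b)+\sum_in_i\,\mathrm{KL}(b_i\|b_i^t)\Big\}.\tag{3}$$

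It depends only on the node beliefs of $b^t$.

More generally, we call $b\mapsto b'$ a *double-loop step* if there is a convex function $U\ge F$ on the polytope with $U(b)=F(b)$ and $U(b')\le U(b)$. Any split $F=E_{vex}+E_{cave}$ gives such a $U$ when $E_{cave}$ is replaced by its tangent at $b$. The bounds of [7] are also of this form. The inner loop need not find the minimum of $U$, but it must return consistent beliefs.

**Theorem 1.** *If $b\mapsto b'$ is a double-loop step, then $F\le F(b)$ on the segment from $b$ to $b'$.*

Proof. On the segment we have $F\le U\le\max\{U(b),U(b')\}=F(b)$. ∎

So $t$ double-loop steps from $b^0$ trace a polygonal path with $t$ segments inside the set $\{F\le F(b^0)\}$. We will bound the number of segments of such paths from below.

## 3 Circuits of Spins

This section describes the models that we use and proves two facts about them. The first controls BP and the second controls the free energy.

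### 3.1 Gates

A *circuit* is a directed acyclic graph of *spins* $v$ with states $x_v=\pm1$. Each spin has zero, one or three parents and at most three children. Spins without parents are *roots*. Spin $v$ has potential $\psi_v=(1+\varepsilon_vx_v)/2$, where the *field* $\varepsilon_v\in(-1,1)$ is zero unless we say otherwise.

To obtain a pairwise model, we give every non-root spin $v$ a *gate node* $g$ with state $h\in\{\pm1\}^3$ and $\psi_g=1/8$. The gate is joined to $v$ and to the parents of $v$. The edge to spin $u$ has potential $\psi_{gu}=1+a_u(h)x_u$, where $|a_u|<1$ and $\sum_ha_u(h)=0$. There are no other edges, so all degrees are at most four.

Write $z$ for the state of $v$ and $y$ for the states of its parents. Summing over $h$ gives the positive *table*

$$T_v(z,y)=\frac18\sum_h\prod_u\psi_{gu}(h,x_u).$$

For a root we put $T_v=1$.

Fix a rational $\sigma<1$ close to $1$. We use two kinds of gate. A *copy* has one parent and $a_u=\sigma h_1$ on both edges, so its table is $1+\sigma^2yz$. A *three-input gate* has table

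$$T=1+Ae_3(y)+z\,\{\gamma e_1(y)+Be_2(y)+De_3(y)\},\tag{4}$$

where $e_1,e_2,e_3$ are the elementary symmetric polynomials in three variables. To realize (4), put $\kappa=A/\sigma^2$ and

$$a_{y_1}=\sigma h_1+\kappa h_2h_3,\qquad a_{y_2}=\sigma h_2,\qquad a_{y_3}=\sigma h_3,$$

$$a_z=\frac{\gamma e_1(h)}{\sigma}+\frac{Be_2(h)}{\sigma^2}+\frac{De_3(h)}{\sigma^3}-\kappa\Big\{\frac{Bh_1}{\sigma^3}+\frac{\gamma h_1(h_2+h_3)}{\sigma^2}\Big\}.\tag{5}$$

Expanding the product and averaging over $h$ gives (4). We will check the condition $|a_u|<1$ for each gate that we use.

A gate is *plain* if it is a copy or has $A=B=0$. Its table is then $1+z\varphi_v(y)$, where $\varphi_v$ is multilinear and $|\varphi_v|<1$ on the cube.

### 3.2 Circuits on which BP Terminates

We call a circuit *normalizable* if there are positive functions $\omega_{uv}(x_u)$ on its arcs $u\to v$, and constants $Z_v$, such that for every spin $v$

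$$\sum_zT_v(z,y)\,\psi_v(z)\prod_{v\to v'}\omega_{vv'}(z)=Z_v\prod_{u\to v}\omega_{uv}(y_u).\tag{6}$$

Dividing the summand on the left by the right hand side gives a conditional distribution $P_v(z|y)$. So a normalizable circuit is a reparametrized Bayesian network without evidence.

We need one more piece of notation. Given beliefs $b$ and a spin $v$ with gate $g$, define

$$\tilde q_v(h,z,y)=b_g(h)\prod_ub_{gu}(x_u|h),\qquad q_v(z,y)=\sum_h\tilde q_v(h,z,y).$$

For a root put $q_v=b_v$. The one-spin marginals of $q_v$ are the beliefs $b_u$.

The terms of (1) belonging to $g$ and its edges add up to $\sum\tilde q_v\log\{8\tilde q_v/\prod_u(\psi_{gu}b_u)\}$. We apply the log-sum inequality to the sum over $h$, add the term of spin $v$, and sum over $v$. This gives

$$F(b)\ge\sum_v\sum_{z,y}q_v\log\frac{q_v}{T_v\psi_v\prod_{u\to v}b_u}.\tag{7}$$

Equality holds if $\tilde q_v(h|z,y)\propto\prod_u\psi_{gu}$ at every gate.

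**Theorem 2.** *Consider a normalizable circuit whose directed paths have at most $d$ arcs. Then BP terminates in $4d$ iterations. The unique stationary point $b^*$ of $F$ is a global minimum, and $F(b^*)=-\log Z=-\sum_v\log Z_v$.*

Proof. Orient the edges from parent to gate to child, and call a message forward or backward accordingly.

Suppose that the backward messages into $v$ are the functions $\omega_{vv'}$. This holds vacuously if $v$ has no children. One iteration later the message from $v$ to its gate $g$ is fixed. By then each parent $u'$ sends $g$ a message of the form $\sum_{y_{u'}}\psi_{gu'}(h,y_{u'})\nu_{u'}(y_{u'})$ with $\nu_{u'}>0$. The next message from $g$ to a parent $u$ is therefore obtained by multiplying (6) by $\prod_{u'\ne u}\nu_{u'}$ and summing over the other parents. It is proportional to $\omega_{uv}$, whatever the $\nu_{u'}$ are.

By induction, all backward messages are fixed from iteration $2d$ on. A forward message depends only on backward messages and on the forward messages that precede it. So these are fixed after $2d$ further iterations.

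Next, express $T_v\psi_v$ in terms of $P_v$. Each $\omega_{uv}$ occurs once in a numerator and once in a denominator. Hence $Z=\prod_vZ_v$, and (7) becomes

$$F(b)\ge\sum_v\mathrm{KL}\Big(q_v\,\Big\|\,P_v\prod_{u\to v}b_u\Big)-\log Z\ge-\log Z.$$

To attain this bound, define $q_v=P_v\prod_{u\to v}b_u$ and its marginal $b_v$ in topological order. Put $\tilde q_v=q_v\prod_u\psi_{gu}/(8T_v)$. Since $q_v/T_v$ is a product of one-spin functions, the spins are independent given $h$ under $\tilde q_v$. The node and edge marginals of the $\tilde q_v$ are thus positive beliefs which give equality throughout. They minimize $F$, so they are the stationary point. ∎

### 3.3 The Free Energy Relative to the Uniform Start

Let $m_v$ be the mean of spin $v$ under $b_v$, and put

$$\Phi_v=\sum_{z,y}q_v\log\frac{2q_v}{T_v\prod_{u\to v}b_u}.$$

For a spin with a plain gate we define the *residual* $r_v=m_v-\varphi_v((m_u)_{u\to v})$. For any spin we define the *linear residual* $\ell_v=m_v-\gamma\sum_{u\to v}m_u$. Here $\gamma$ is the coefficient in (4), or $\sigma^2$ for a copy. For a root, $\ell_v=m_v$.

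**Theorem 3.** *For every circuit, $F(b^0)=-\frac12\sum_v\log(1-\varepsilon_v^2)$ and*

$$F(b)-F(b^0)\ge\sum_v\Phi_v-\sum_vm_v\tanh^{-1}\varepsilon_v.\tag{8}$$

*If $v$ has a plain gate then $\Phi_v\ge r_v^2/2$. There is also an absolute constant $C_0$ such that, for every spin,*

$$\Phi_v\ge\tfrac12\ell_v^2-C_0\Big(|m_v|^3+\sum_{u\to v}|m_u|^3\Big).\tag{9}$$

Proof. When the node beliefs are uniform, each $\psi_{gu}b_gb_u$ is a probability distribution with uniform marginals. So the edge terms of (1) have minimum zero, which gives $F(b^0)$. Now (8) follows from (7) and the identity $\log(1+\varepsilon x)=\frac12\log(1-\varepsilon^2)+x\tanh^{-1}\varepsilon$.

For a plain gate, $\frac12T_v\prod_{u\to v}b_u$ is a probability distribution under which $z$ has mean $m_v-r_v$. Pinsker's inequality gives $\Phi_v\ge r_v^2/2$.

For (9), let $v$ have $k$ parents and put $\pi=T_v/2^{k+1}$. Under this distribution all spins have mean zero, the parents are pairwise uncorrelated, and $E_\pi zy_u=\gamma$. In particular $|\gamma|\le1$. We have

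$$\Phi_v=\mathrm{KL}(q_v\|\pi)-\sum_{u\to v}I(m_u),$$

where $I(m)\le m^2/2+|m|^3$ is the divergence of a spin of mean $m$ from a fair spin. Define

$$W=\sum_um_uy_u+\ell_v\Big(z-\gamma\sum_uy_u\Big),\qquad V=\sum_um_u^2+\ell_v^2.$$

Then $E_{q_v}W=V$, $E_\pi W=0$ and $E_\pi W^2=\sum_um_u^2+(1-k\gamma^2)\ell_v^2\le V$. Let $\bar m\le1$ be the largest of $|m_v|$ and the $|m_u|$. Since $|W|=O(\bar m)$, we have $\log E_\pi e^W\le V/2+O(\bar m^3)$. The variational inequality $\mathrm{KL}(q_v\|\pi)\ge E_{q_v}W-\log E_\pi e^W$ now gives (9). ∎

## 4 A Lower Bound for the Bethe Free Energy

Our model has two parts. A *brake* makes it exponentially slow to change the belief of one spin. A *reservoir* holds $\Omega(N)$ units of free energy which a descent path cannot release until that belief has changed.

Fix an integer $p\ge1$. The reader may take $p=1$ until Section (6). Constants may depend on $p$ but not on the size of the model.

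Both parts are chains of *cells*. A cell has an input spin, three separate chains of $p$ copies of it, and a three-input gate which combines the ends of these chains into an output spin. It adds $3p+1$ spins to the circuit. We write $\rho=\sigma^{2p}$.

### 4.1 The Brake

Give a cell the plain gate with $\gamma=\lambda/(3\rho)$ and $D=-1/(2\rho^3)$. If its residuals vanish, it maps an input mean $m$ to the output mean $\lambda m-m^3/2$. We use two such maps:

$$S(m)=\tfrac98m-\tfrac12m^3,\qquad G(m)=\tfrac1{32}m-\tfrac12m^3.$$

At $\sigma=1$ the function $a_z$ of (5) takes the values $\pm(\lambda-\frac12)$ and $\pm(\frac\lambda3+\frac12)$. These are at most $7/8$ in absolute value, so both gates are allowed when $\sigma$ is close to $1$.

Each $\varphi_v$ is 1-Lipschitz in each coordinate. So for arbitrary beliefs, the output mean differs from $S(m)$ or $G(m)$ by at most the sum of the $|r_v|$ in the cell.

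The map $S$ is increasing on $[0,\frac12]$, fixes $\frac12$, and satisfies $S(m)>m$ on $(0,\frac12)$. Its iterates therefore take every point of $(0,\frac12]$ towards $\frac12$. Also $G(\frac18)=\frac3{1024}$ and $G(\frac38)=-\frac{15}{1024}$. So we can fix $j$ such that the odd function $f=S^j\circ G$ satisfies

$$f(\tfrac18)\ge\tfrac7{16},\qquad f(\tfrac38)\le-\tfrac7{16}.\tag{10}$$

A *block* is one $G$-cell followed by $j$ $S$-cells. Both $S$ and $G$ are 2-Lipschitz maps of $[-1,1]$ into itself. Hence, with $\Lambda=2^{j+1}$, the function $f$ is $\Lambda$-Lipschitz and every block satisfies

$$|m_{out}-f(m_{in})|\le\Lambda\sum_{v\in\text{block}}|r_v|.\tag{11}$$

**Theorem 4.** *Let $n\ge1$ and let $u_0,\dots,u_n:[0,1]\to[-1,1]$ be continuous. Suppose that $u_0(0)=0$, that $|u_0(1)|\ge\frac38$, and that $|u_{i+1}-f(u_i)|\le\frac1{16}$ everywhere for $0\le i<n$. Then $[0,1]$ cannot be divided into fewer than $3^{n-1}$ intervals on which $u_n$ is monotone.*

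Proof. Say that $u$ has $K$ *swings* if there are times $t_0<\dots<t_K$ at which $|u|\ge\frac38$ and the signs of $u$ alternate. Up to a common sign, $u_0$ passes through $\frac18$ and then $\frac38$. By (10), $u_1$ has a swing.

During a swing, $u_i$ takes the values $-\frac38,-\frac18,\frac18,\frac38$, in this order or the reverse. At these four times $|u_{i+1}|\ge\frac38$ and its signs alternate. The last of the four values in one swing is the first in the next. So $K$ swings of $u_i$ give $3K$ swings of $u_{i+1}$, and $u_n$ has $3^{n-1}$ swings.

Each swing overlaps an interval of monotonicity on which $u_n$ moves in the direction of that swing. The directions alternate, so these intervals are distinct. ∎

### 4.2 The Reservoir

The reservoir must meet two requirements. It must be normalizable with $\log Z=\Omega(n)$, so that BP terminates far below the uniform start. And the uniform start must be stable as long as the mean of the last spin is held at zero.

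Take a root $v_0$ followed by $L=n+k$ cells, where cell $i$ leads from $v_{i-1}$ to $v_i$. The constant $k$ will be chosen later. For a small rational $s>0$ put

$$s_i=s(1+s)^{-\max(0,\,i-n)},\qquad\alpha_i=\frac{3s_{i+1}+s_{i+1}^3}{1+3s_{i+1}^2},\qquad\beta_i=\frac{s_i}{\rho}.$$

The three-input gate of cell $i$ has parameters

$$\gamma_i=\frac{\beta_i}{\alpha_i},\qquad B_i=\frac{\beta_i^2}{\alpha_i},\qquad D_i=-\frac13,\qquad A_i=\beta_i^3+\frac{\alpha_i}3.\tag{12}$$

The last spin $o=v_L$ has field $\varepsilon=\alpha_L$. This field does not depend on $n$, and it tends to zero as $k\to\infty$.

The linear gain of cell $i$ is

$$g_i=3\rho\gamma_i=\frac{s_i}{s_{i+1}}\cdot\frac{1+3s_{i+1}^2}{1+s_{i+1}^2/3}\ \ge\ g_*:=\min\Big\{1+s,\ \frac{1+3s^2}{1+s^2/3}\Big\}>1.\tag{13}$$

As $s\to0$ we have $g_i\to1$ and $A_i,B_i\to0$, uniformly in $i,n,k$. If also $\sigma\to1$, then $a_z$ tends to $(e_1-e_3)/3$, whose values are $\pm\frac23$. So we can fix $\sigma$ close to $1$, and then $s$ small, such that all the gates of this subsection and the last are allowed and all $\beta_i<1$.

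Let $R$ be the set of reservoir spins, and put

$$Q=\sum_{v\in R}\ell_v^2,\qquad\xi=(Q+m_o^2)^{1/2}.$$

**Theorem 5.** *Attach any chain of plain cells to $o$. The resulting circuit is normalizable and has $\log Z\ge n\log(1+3s^2)$. There are constants $C_1,C_2$, independent of $n$, $k$ and the attached chain, such that all beliefs satisfy $(\sum_{v\in R}m_v^2)^{1/2}\le C_1\xi$ and*

$$F(b)-F(b^0)\ge\frac12\Big(Q+\sum_{v\notin R}r_v^2\Big)-C_2\xi^3-\xi\tanh^{-1}\varepsilon.\tag{14}$$

Proof. On the attached chain take $\omega=1$ and $Z_v=1$. In cell $i$ take $\omega=1+\beta_iy$ on the three arcs into $v_i$. At a copy, equation (6) holds with $Z_v=1$ if the coefficient of $\omega$ is multiplied by $\sigma^2$ as we go upstream. So the three arcs out of $v_{i-1}$ carry $1+s_ix$.

Now $(1+s_{i+1}z)^3=(1+3s_{i+1}^2)(1+\alpha_iz)$. At $o$ the factor $1+\alpha_Lz$ is supplied by the field instead. By (12),

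$$\frac12\sum_zT_{v_i}(z,y)(1+\alpha_iz)=1+\beta_ie_1+\beta_i^2e_2+\beta_i^3e_3=\prod_{a=1}^3(1+\beta_iy_a).$$

Thus (6) holds with $Z_{v_i}=1+3s_{i+1}^2$ for $0\le i<L$ and $Z_o=1$. Theorem 2 gives the bound on $\log Z$.

Next put $d_i=m_{v_i}-g_im_{v_{i-1}}$. This is a combination of the linear residuals of cell $i$ with coefficients in $[-1,1]$. So $\sum_id_i^2\le(3p+1)Q$. Let $X$ be the Euclidean norm of $(m_{v_0},\dots,m_{v_{L-1}})$. By (13) we have $g_*|m_{v_{i-1}}|\le|m_{v_i}|+|d_i|$, and hence

$$g_*X\le X+|m_o|+\sqrt{(3p+1)Q}.$$

Therefore $X=O(\xi)$. The absolute mean of a copy is at most that of the input of its cell plus the sum of the $|\ell_v|$ along its chain. This gives $C_1$.

Finally, each spin occurs in at most four of the error terms (9). So

$$\sum_{v\in R}\Phi_v\ge\frac Q2-4C_0\sum_{v\in R}|m_v|^3\ge\frac Q2-4C_0C_1^3\xi^3.\tag{15}$$

Together with (8) and the bound $\Phi_v\ge r_v^2/2$ outside $R$, this proves (14). ∎

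### 4.3 The Main Result

**Theorem 6.** *For each $p\ge1$ there are constants $c,C,\eta>0$, and for every $n\ge1$ a pairwise model with $n\le N\le Cn$ nodes, with the following properties. The graph has treewidth two, degree at most four and girth $4p+2$. Each node has two or eight states. The potentials take values in a finite set of positive rationals independent of $n$.*

*(i) BP terminates in $Cn$ iterations. The only stationary point $b^*$ is a global minimum, with $F(b^*)=-\log Z\le F(b^0)-cN$.*

*(ii) Consider a polygonal path from $b^0$ with fewer than $3^{n-1}$ segments, on which $F\le F(b^0)+\eta$. Every point $b$ of this path satisfies $F(b)\ge F(b^0)-1$. For large $n$ it also satisfies $\sum_i\|b_i-b_i^*\|_1\ge cN$.*

*In particular, the conclusions of (ii) hold after any sequence of fewer than $3^{n-1}$ double-loop steps from $b^0$.*

Proof. Put $\theta=1/\{40(3p+1)(j+1)\Lambda\}$. Choose $\delta\in(0,\frac38]$ so small that $8C_2\delta^3\le\eta:=\theta^2\delta^2/6$. Then choose $k$ so large that $2\delta\tanh^{-1}\varepsilon\le\eta$. This order of choices is possible because $C_2$ does not depend on $k$.

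The model is the reservoir, followed by $J=\lceil15/\delta\rceil$ $S$-cells, followed by $n$ blocks. Each cell consists of three parallel paths of length $2p+1$ and one further edge, which gives the treewidth and the girth. The reservoir cells with $i<n$ are identical, and the other $k+1$ do not depend on $n$. So the set of potentials is finite. Part (i) follows from Theorems 2 and 5, since $F(b^0)\ge0$.

For (ii), we claim that $\xi<2\delta$ on the whole path. We have $\xi=0$ at $b^0$. If the claim fails, stop the path when $\xi$ first equals $2\delta$. Up to that time, (14) gives

$$Q+\sum_{v\notin R}r_v^2\le6\eta=\theta^2\delta^2.\tag{16}$$

So every plain cell has error at most $\delta/40$, and by (11) every block has error at most $\delta/40<\frac1{16}$.

At the stopping point $m_o^2=4\delta^2-Q\ge\delta^2$. As $S$ is odd, we may suppose that $m_o\ge\delta$. For $m\in[\delta,1]$ we have

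$$S(m)\ge\min(m,\tfrac38)+\delta/20.$$

Indeed $S(m)-m\ge7m/128$ on $[0,\frac38]$, and $S$ is concave on $[\frac38,1]$ with $S(1)=\frac58$. Hence each of the $J$ cells sends a mean $m\ge\delta$ to a mean of at least $\min(m,\frac38)+\delta/40$. So the input to the first block has mean at least $\frac38$ at the stopping point. At $b^0$ this mean is zero.

Now apply Theorem 4, with $u_0$ the mean of this input and $u_i$ the output mean of block $i$. The function $u_n$ is affine on each segment. So the path has at least $3^{n-1}$ segments, and this contradiction proves the claim.

Since $\xi<2\delta$, inequality (14) gives $F(b)\ge F(b^0)-2\eta\ge F(b^0)-1$. Also $\sum_{v\in R}|m_v|\le2C_1\delta\sqrt N$. On the other hand, (8) and the first inequality in (15), applied at $b^*$, give

$$4C_0\sum_{v\in R}|m_v^*|^3\ge F(b^0)-F(b^*)-\tanh^{-1}\varepsilon=\Omega(N).$$

Hence $\sum_{v\in R}|m_v-m_v^*|=\Omega(N)$. Reducing $c$ if necessary completes the proof. ∎

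The proof uses straight segments only to make the belief of the last spin monotone during each step. So it also applies to curved steps with this property, such as straight steps in the log-odds of the spins.

### 4.4 Allowing the Free Energy to Rise

One might hope to escape Theorem 6 by permitting some increase in the free energy, as methods with momentum or extrapolation do. We now show that even a large allowance does not give polynomial time. The idea is to run $w$ brakes side by side and mix their signals.

**Theorem 7.** *There are constants $c,c',C>0$ such that, for every $n\ge1$ and every sufficiently large even $w$, there is a model with $nw\le N\le Cnw$ nodes and the following properties. It has degree at most four, at most eight states per node, and potentials from a fixed finite positive set. BP terminates in $Cn$ iterations at a global minimum $b^*$. If a polygonal path from $b^0$ has fewer than $3^{n-1}$ segments and satisfies $F\le F(b^0)+cw$, then it satisfies $F\ge F(b^*)+c'w$ throughout.*

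Proof. For large even $w$ there is a cubic graph on $w$ vertices whose random walk matrix $\Pi$ has all eigenvalues but one in $[-0.99,0.99]$, by [4]. We call its vertices *lanes*. Take $p=1$. Choose $d$ with $0.99^d\le1/(64\Lambda)$. Then choose $\sigma$ so close to $1$ that the $S$- and $G$-cells are allowed and $1-\rho^{2d}\le1/(64\Lambda)$.

A *mixer* has one input spin and one output spin in each lane. Each input is the root of a ternary tree of copies of depth $d$, whose leaves are indexed by the walks of length $d$ from that lane. The $3^d$ leaves whose walks end in a given lane are combined into its output by a ternary tree of plain gates with $\gamma=\rho/3$ and $D=0$. These gates are allowed, since $a_z=\sigma e_1/3$.

With zero residuals, the mixer sends a vector of means $m$ to $\rho^{2d}\Pi^dm$. The entries of this vector differ from the average of $m$ by at most $1/(32\Lambda)$ on average.

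A *stage* is a mixer followed by a block in each lane. Each lane of the model starts with a root of field $\varepsilon$ and $J$ $S$-cells, and then there are $n$ stages. The constants $\varepsilon$ and $J$ are chosen below. Equation (6) holds with $\omega=1$ and $Z_v=1$. So Theorem 2 applies and $F(b^*)=0$. Put $r_v=m_v-\varepsilon$ at the roots. Then (7) and Pinsker's inequality give $F\ge\frac12\sum_vr_v^2$.

Let $u_0$ be the average over lanes of the means entering the first stage, and $u_i$ the average of those leaving stage $i$. A stage has $O(w)$ spins. Each residual in it affects $O(1)$ outputs of that stage, each by $O(|r_v|)$. By the Cauchy–Schwarz inequality,

$$|u_{i+1}-f(u_i)|\le\tfrac1{32}+C_3\sqrt{F/w},$$

where $C_3$ does not depend on $\varepsilon$ or $J$.

Choose $c$ with $C_3\sqrt{2c}\le\frac1{32}$. Choose a rational $\varepsilon\in(0,\frac12)$ with $-\frac12\log(1-\varepsilon^2)\le c$, so that $F(b^0)\le cw$. Then $F\le2cw$ along the path, and $|u_{i+1}-f(u_i)|\le\frac1{16}$ there.

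Finally choose $J$ with $S^J(\varepsilon)\ge\frac7{16}$. The same error estimate gives $u_0\ge\frac7{16}-C_4\sqrt{F/w}$ for a constant $C_4$. Put $c'=(16C_4)^{-2}$. If the path reached a point with $F<c'w$, then $u_0$ would have moved from $0$ to at least $\frac38$. By Theorem 4 this takes at least $3^{n-1}$ segments. ∎

For any fixed $0<a<1$, take $n$ of order $N^a$. The path may then rise by $\Omega(N^{1-a})$ and still needs $2^{\Omega(N^a)}$ segments to approach the minimum.

## 5 The Double-Loop Algorithm and BP

In the models above, BP takes $\tau$ iterations and every double-loop algorithm takes $2^{\Omega(\tau)}$. We now show that for bounded models nothing worse can happen. The proof makes quantitative the similarity between the two algorithms observed in [15]: a small double-loop step yields messages which BP hardly moves.

For positive functions $\phi,\phi'$ on a finite set, let

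$$d(\phi,\phi')=\max\log(\phi/\phi')-\min\log(\phi/\phi').$$

This is Hilbert's projective distance. It ignores scale, is subadditive under products, and is not increased by linear maps with positive entries. For families of messages, or of node beliefs, $d$ denotes the Euclidean norm of the individual distances.

**Theorem 8.** *Consider a model with degrees at most $\Delta$, where $\Delta\ge2$, at most $M$ states per node, and potentials in $[1/K,K]$. Let $b^*$ be a stationary point of $F$. Suppose that $d(b[\mathcal B^\tau\mu],b^*)\le\epsilon\sqrt N$ for all positive messages $\mu$. Then the iterates (3) from the uniform start satisfy*

$$F(b^t)-F(b^*)\le CN\Big\{\epsilon^2+\exp\Big(-\frac{t}{C\Delta^{2\tau}}\Big)\Big\},$$

*where $C$ depends only on $\Delta,M,K$. If BP terminates in $\tau$ iterations, we may take $\epsilon=0$.*

Proof. All constants below depend only on $\Delta,M,K$. The minimizer $b=b^{t+1}$ in (3) is positive. Its Lagrange conditions, equation (36) of [15], say that there are positive functions $\nu_{ij}(x_i)$ with

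$$b_{ij}\propto\psi_{ij}\nu_{ij}\nu_{ji},\qquad b_i\propto\psi_i\,(b_i^t)^{n_i}\Big/\prod_k\nu_{ik}.$$

Define messages $\mu_{ij}(x_j)=\sum_{x_i}\psi_{ij}\nu_{ij}$. Consistency gives $b_i\propto\nu_{ij}\mu_{ji}$, and so

$$b_i\propto(b_i^t/b_i)^{n_i}\,b_i[\mu],\qquad\nu_{ij}\propto(b_i^t/b_i)^{n_i}\,\psi_i\prod_{k\ne j}\mu_{ki}.\tag{17}$$

First, the iterates stay away from the boundary. We have $d(b_i[\mu],1)\le K':=2(\Delta+1)\log K$. By (17), $b_i$ is proportional to a weighted geometric mean of $b_i^t$ and $b_i[\mu]$. By induction all the iterates lie in the set $\Omega=\{d(b_i,1)\le K'\text{ for all }i\}$. This set is convex and contains $b^*$. On it, $d$ is comparable to the Euclidean distance.

Second, a small step implies closeness to $b^*$. Put $D_t=d(b^{t+1},b^t)$. From (17),

$$d(b^{t+1},b[\mu])\le\Delta D_t,\qquad d(\mu,\mathcal B\mu)\le\Delta^{3/2}D_t.$$

In (2) each message depends on, and influences, at most $\Delta$ others. So $\mathcal B$ is $\Delta$-Lipschitz for $d$, and similarly $\mu\mapsto b[\mu]$ is $\sqrt\Delta$-Lipschitz. Summing a geometric series gives $d(\mu,\mathcal B^\tau\mu)\le\Delta^{\tau+3/2}D_t$. Hence

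$$d(b^{t+1},b^*)\le2\Delta^{\tau+2}D_t+\epsilon\sqrt N.\tag{18}$$

Third, we convert distances into free energies. By (3) and Pinsker's inequality,

$$F(b^t)-F(b^{t+1})\ge\sum_in_i\mathrm{KL}(b_i^{t+1}\|b_i^t)\ge cD_t^2.\tag{19}$$

Let $\hat F$ be the function of the node beliefs obtained by minimizing $F$ over the edge beliefs. Each edge problem has a positive definite Hessian and a positive minimizer. By the implicit function theorem its value is smooth in $(b_i,b_j,\psi_{ij})$. Compactness and the degree bound then show that the Hessian of $\hat F$ has bounded operator norm on $\Omega$. We have $F=\hat F$ at every $b^t$ and at $b^*$, and $b^*$ is stationary for $\hat F$. Therefore

$$F(b^t)-F(b^*)\le C\,d(b^t,b^*)^2\quad\text{for all }t.\tag{20}$$

Put $E_t=F(b^t)-F(b^*)-2C\epsilon^2N$. Inequalities (18)–(20) give $E_{t+1}\le\Gamma(E_t-E_{t+1})$ with $\Gamma=O(\Delta^{2\tau})$. So $E_t\le\{\Gamma/(\Gamma+1)\}^tE_0$. By (20), $E_0\le O(N)$, and the result follows. ∎

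Consider bounded models on which BP terminates in $\tau$ iterations. By Theorem 8, Yuille's algorithm reaches any fixed accuracy in the free energy per node within $2^{O(\tau)}$ outer iterations. By Theorem 6, for a small enough fixed accuracy and bounds that admit our construction, no choice of splits can replace this by $2^{o(\tau)}$.

## 6 The Kikuchi Approximation

We now show that the lower bound persists for larger clusters. As basic clusters we take the balls $V_p(i)$ of radius $p$ around the nodes. The regions are these balls and all their nonempty intersections. The over-counting numbers are determined by $\sum_{Y'\supseteq Y}c_{Y'}=1$ for every region $Y$. For consistent region beliefs, the Kikuchi free energy [14], [15] is

$$F_K=\sum_Yc_Y\{\langle E_Y\rangle-H(Y)\}.$$

Here $H(Y)$ is the entropy of the belief on $Y$, and $E_Y$ is minus the sum of the log-potentials inside $Y$.

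In the models of Theorem 6, balls of radius $2p$ induce trees, so every region is a subtree. Node and edge beliefs therefore have a *Markov extension*, which gives each region the tree-structured distribution with those marginals. We start from the Markov extension $\tilde b^0$ of $b^0$.

**Theorem 9.** *Take the model of Theorem 6 and the Kikuchi approximation with balls of radius $p$. Then $\min F_K=-\log Z\le F_K(\tilde b^0)-cN$. Every polygonal path from $\tilde b^0$ with fewer than $3^{n-1}$ segments on which $F_K\le F_K(\tilde b^0)+\eta$ satisfies $F_K\ge F_K(\tilde b^0)-1$. In particular, this holds for double-loop algorithms started at $\tilde b^0$ with any splits of $F_K$.*

Proof. We show that $F_K$ is at least the Bethe free energy of the node and edge marginals, with equality for Markov extensions. Taking marginals is linear and so preserves segments. The result then follows from Theorem 6 and the proof of Theorem 1.

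Let $Y$ be a nonempty subset of some ball. The nodes $i$ with $Y\subseteq V_p(i)$ form the set $\bigcap_{x\in Y}V_p(x)$. This is a nonempty intersection of subtrees of a ball of radius $2p$. So it is a subtree, and has one more node than it has edges.

For an edge $ij$ and $1\le k\le p$, put

$$W_k(ij)=V_k(i)\cap V_k(j)=V_{k-1}(i)\cup V_{k-1}(j).$$

Give weight $1$ to each $V_p(i)$ and weight $-1$ to each $W_p(ij)$. We have just shown that the sets containing $Y$ have total weight one. So these weights, added over coinciding sets, are the over-counting numbers. Every node and every edge is counted once, and hence $F_K$ and $F$ have the same energy term.

The entropy of a tree-structured distribution is the sum of its node entropies minus the mutual informations of its edges. This gives $F_K=F$ for Markov extensions.

For general region beliefs, define

$$\mathcal S_k=\sum_iH(V_k(i))-\sum_{ij}H(W_k(ij)),\qquad\mathcal S_k'=\sum_{ij}H(W_k(ij))-\sum_i(n_i-1)H(V_{k-1}(i)).$$

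Consistency makes all these entropies well defined. The Kikuchi entropy is $\mathcal S_p$ and the Bethe entropy is $\mathcal S_1'$.

The sets $W_k(ij)$ at node $i$ cover $V_k(i)$, and each contains $V_{k-1}(i)$. Subadditivity of conditional entropy gives

$$H(V_k(i))-H(V_{k-1}(i))\le\sum_j\{H(W_k(ij))-H(V_{k-1}(i))\}.$$

Summing over $i$ yields $\mathcal S_k\le\mathcal S_k'$. For $k\ge2$, submodularity gives

$$H(W_k(ij))\le H(V_{k-1}(i))+H(V_{k-1}(j))-H(W_{k-1}(ij)).$$

Summing over edges yields $\mathcal S_k'\le\mathcal S_{k-1}$. Hence $\mathcal S_p\le\mathcal S_1'$, as required. ∎

## 7 Discussion

This section relates our results to earlier work and describes their limits.

### 7.1 Earlier Bounds

The comparisons of speed between splits in [7], and with BP in work on other descent methods such as [12], are experimental. There are matching upper and lower bounds for the concave-convex iteration on general functions [1], [5]. They concern the time needed to make the gradient small, and in the lower bounds the split is part of the hard instance.

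For the Bethe free energy, Shin [11] finds approximately stationary points of sparse binary models in polynomial time. Koehler [9] shows that, for ferromagnetic Ising models with fields of one sign, suitably initialized BP approaches the optimal value at a polynomial rate. Neither result conflicts with ours. Our models are not ferromagnetic Ising models, and a small gradient need not mean that the minimum is near, a distinction discussed in [3].

The closest lower bound is Jarre's [8]. He proved that polygonal descent paths for a version of Nesterov's Chebyshev–Rosenbrock polynomial [6] in $n$ variables need $\Omega(1.618^n)$ segments to reduce its value by 75 percent. Theorem 4 adapts this idea of counting the oscillations of an iterated map.

What is new here is that such a valley occurs in the Bethe free energy of a bounded model which BP solves exactly, and that it begins at the uniform start. Moreover, a winding valley by itself holds back only a bounded amount of free energy. The reservoir raises this to $\Omega(N)$, the largest possible order for bounded models. We know of no earlier superpolynomial iteration bound covering all splits of the Bethe free energy, nor of an earlier converse like Theorem 8.

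Three other ingredients have known origins. The termination of BP on Bayesian networks without evidence is a familiar consequence of Pearl's message equations [10]. The lanes of Theorem 7 follow the spirit of von Neumann's multiplexing [13]. The entropy comparison in Theorem 9 is a finite version of the monotonicity behind Bowen's $f$-invariant [2].

### 7.2 Limits of the Results

Our lower bounds are for the stated starting points, and we do not treat random initial beliefs. The Kikuchi start has uniform node beliefs but not uniform region beliefs, and the hard model depends on the cluster radius.

The bounds apply to algorithms which keep their beliefs consistent and control the free energy along each step. They do not apply to an algorithm which runs BP on the side and then jumps to its answer. Indeed, exact inference is easy in the models of Theorem 6.

We have not optimized the constants, and the exponent in $2^{\Omega(N)}$ is small. We also leave open whether the separation holds for pairwise models in which every node is binary.

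## 8 Conclusion

The aim of this paper was to determine how much the double-loop algorithm can gain from a better convex-concave split. On bounded models which BP solves in linearly many iterations, we showed that every choice of splits can remain $\Omega(N)$ above the minimum for exponentially many steps from the uniform start. The same holds, from the corresponding start, for Kikuchi approximations built from balls of fixed radius.

Conversely, on bounded models where BP converges from all initial messages, the original algorithm is at most exponentially slower. In this worst-case comparison, a better split can change only the constant in the exponent.
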